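\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ite}{\textnormal{\textsc{ite}}}
\newcommand{\att}{\textnormal{\textsc{att}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Consistency for Group Effects in Non-Targeted Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When a trial treats groups that respond differently, its average effect
may describe none of them. Mavroudeas, Magdon-Ismail, Bennett and
Kuruzovich showed that their pre-cluster and merge algorithm ({\bf PCM})
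consistently recovers the number of groups, the effect in each group, and
the group of almost every subject. We give a short, self-contained proof
of this theorem for the same algorithm, including its final reassignment
step. The proof uses second moments and the triangle inequality, and needs
no uniform control of the clusters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A trial is non-targeted when the treatment reaches people other than those
it was designed for, as happens when subjects enroll themselves. A benefit
to the sick can then be hidden by harm to the healthy. To see either
effect one has to separate the groups, knowing neither who belongs to them
nor how many there are.

We work in the model of \citet{pcm}. There are $n$ treated subjects.
Subject $i$ has features $x_i\in[0,1]^d$ and a hidden level
$c_i=h(x_i)\in\{0,\ldots,\ell-1\}$. Writing $v$ and $\bar v$ for the
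potential outcomes with and without treatment, the effect at level $c$ is
$\mu_c=\E[v-\bar v\mid c]$. Levels are numbered so that
$\mu_0<\cdots<\mu_{\ell-1}$. We observe $x_i$ and a noisy, unbiased
estimate $\ite_i$ of the individual treatment effect, obtained by
subtracting an estimated counterfactual from the outcome. From these data
PCM computes a number of levels $\hat\ell$, effects $\hat\mu_c$ and labels
$\hat c_i$.

\paragraph{Our Contribution.}
We give a simpler proof of the main theorem of \cite{pcm}. The algorithm
is recalled in Section~\ref{sec:algorithm} and the assumptions in
Section~\ref{sec:consistency}.

\begin{theorem}[{\cite[Theorem 1.1]{pcm}}]\label{thm:main}
Under {\bf A1--A7}, with probability $1-o(1)$ as $n\to\infty$, the output
of PCM satisfies:
\begin{enumerate}[label={(\arabic*)},itemsep=2pt,topsep=4pt]
\item $\hat\ell=\ell$;
\item $\hat\mu_c=\mu_c+o(1)$ for every level $c$;
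\item $\hat c_i=c_i$ for a fraction $1-o(1)$ of the subjects.
\end{enumerate}
\end{theorem}

The only earlier proof we know is the original one, which has six lemmas.
It shows that every cluster is large and that every cluster average is
accurate, counts the pure clusters of each level, bounds the optimal
clustering error with $\ell-1$ and with $\ell$ centers, tracks where the
pure clusters are assigned, and bounds the contamination from impure
clusters. The final reassignment step gets a separate sketch.

We follow a single number instead: the $L^2$ distance between the true
effect function and the step function of cluster averages. Its square is
below PCM's threshold with high probability, by Markov's inequality. One
triangle inequality then gives the number of levels and the location of
every center together. The rest of PCM repeats one operation, ``assign to
the nearest center and average,'' which we analyze once.

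The tools are classical. Lemma~\ref{lem:mse} is the usual bias--variance
calculation for a partitioning regression estimate
\cite[Chapter 4]{gkkw}, and \eqref{eq:binom} is Lemma~4.1 of that book.
The triangle inequality in Lemma~\ref{lem:merge} expresses the stability
of $k$-means under $L^2$ perturbations, familiar from quantization
\cite{pollard,liupages} and spectral clustering
\cite[Lemma 5.3]{leirinaldo}. Counting centers in disjoint intervals is
already in \cite{pcm}. Related rules that select the fewest groups meeting
a threshold are studied by \citet{vogtlinton} and, for treatment effects,
by \citet{ohnishili}, who note that the population version of their rule
finds the order of a well-separated mixture. \citet{kimkimkennedy} prove
consistency of causal $k$-means for fixed $k$, given a uniformly
consistent regression estimate. The cluster averages of PCM are in general
not uniformly consistent, because the effect jumps between levels. Our
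proof does not rely on any of the results just cited.

\section{Algorithm: Pre-Cluster and Merge (PCM)}
\label{sec:algorithm}

For a set $S$ of subjects, let $\att(S)$ be the average of $\ite_i$ over
$i\in S$, with $\att(\emptyset)=0$. When $1/\varepsilon$ is an integer,
the \emph{$\varepsilon$-net} is the partition of $[0,1]^d$ into
$K=\varepsilon^{-d}$ cubes of side $\varepsilon$, called \emph{cells}.

It helps to name the operation that PCM repeats. A \emph{round} takes
centers $\theta_0,\ldots,\theta_{\hat\ell-1}$ and, for each subject $i$, a
set $W_i$ of nearby subjects, its \emph{window}. It returns
\[
\hat c_i=\operatorname*{argmin}_{c}\,|\att(W_i)-\theta_c|,
\qquad
\hat\mu_c=\att(\{i:\hat c_i=c\}),
\]
with ties broken arbitrarily. In these terms, the five steps of
\cite{pcm}, with box-clustering and threshold $\tau$, are as follows.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
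\begin{description}[itemsep=3pt,topsep=2pt,leftmargin=14pt]
\item[Step 1.] {\sc[pre-cluster]} Let $Z_j$ be the set of subjects in cell
$j$ of the $\varepsilon$-net.
\item[Step 2.] Compute $\att_j=\att(Z_j)$ for $j=1,\ldots,K$.
\item[Step 3.] {\sc[merge]} Let $\hat\ell$ be the least $k\ge1$ with
$\err(k)\le\tau$, where
\[
\err(k)=\min_{\Theta\subset\mathbb{R},\ 1\le|\Theta|\le k}\
\frac1K\sum_{j=1}^K\dist(\att_j,\Theta)^2 .
\]
Let $\hat\Theta=\{\theta_0<\cdots<\theta_{\hat\ell-1}\}$ attain
$\err(\hat\ell)$. Merge the clusters whose $\att_j$ have the same nearest
center.
\item[Step 4.] Average the $\ite_i$ over each merged group. The result is
that of a round with centers $\theta_c$ in which $W_i$ is the cluster of
$i$.
\item[Step 5.] Run a round with the effects from Step 4 as centers, where
$W_i$ consists of the subjects in the cube of side $\varepsilon$ centered
at $x_i$.
\end{description}}}
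\end{center}

Several versions of Step 5 appear in \cite{pcm}. The cube may have side
$n^{-1/(2d)}$, the window may be the $\lceil\sqrt n\,\rceil$ nearest
neighbors of $x_i$, the centers may be the $\theta_c$, and the step may be
skipped or repeated. Our proof covers all of them, for any fixed number of
repetitions.

\section{Asymptotic Consistency: Proof of Theorem~\ref{thm:main}}
\label{sec:consistency}

The assumptions are numbered as in \cite{pcm}. The model does not change
with $n$, and $\bx=(x_1,\ldots,x_n)$ denotes the features of all the
subjects.

\begin{enumerate}[label={\bf A\arabic*.},itemsep=3pt,topsep=5pt]
\item The $x_i$ are i.i.d.\ on $[0,1]^d$ with a density $D$ satisfying
$0<\delta\le D\le\Delta$.
\item The level is a measurable function $h$ of the features and
determines the law of the potential outcomes. Distinct $\mu_c$ differ by
at least $\kappa>0$.
\item Each $X_c=h^{-1}(c)$ has probability $\beta_c>0$.
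\item The estimates are unbiased: $\E[\ite_i\mid\bx]=\mu_{c_i}$.
\item For some $\gamma>0$, given $\bx$, the average $\att(S)$ over a
nonempty set $S$ differs from its mean by more than $t$ with probability
at most $e^{-\gamma|S|t^2}$.
\item A cell is \emph{pure} if $h$ is constant on it, and \emph{impure}
otherwise. The impure cells of the $\varepsilon$-net have total volume at
most $\alpha\varepsilon^\rho$, for constants $\alpha,\rho>0$. Lowering
$\rho$ only weakens this, so we take $\rho\le1$.
\item PCM uses $\varepsilon=1/\lfloor n^{1/(2d)}\rfloor$ and
$\tau=\log n/n^{\rho/(2d)}$, or any other threshold with $\tau\to0$ and
$\varepsilon^\rho/\tau\to0$.
\end{enumerate}

\paragraph{Discussion of Assumptions.}
In \cite{pcm}, {\bf A5} is applied to subjects selected by their features,
and we have made that conditioning explicit. Integrating the tail bound
gives, with $\sigma^2=1/\gamma$,
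\begin{equation}\label{eq:var}
\Var(\att(S)\mid\bx)\le\sigma^2/|S| .
\end{equation}
This is all we use from {\bf A5}. In particular, independent subjects with
bounded conditional variances suffice. We never use $\Delta$.

The threshold $\log n/n^{\rho/(2d)}$ is the one in the proof in
\cite{pcm}, whose description of the algorithm takes the usual value
$\rho=1$. Some link between $\tau$ and $\rho$ is necessary (see the
appendix), although $\tau=1/\log n$ satisfies {\bf A7} for every $\rho$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $f(x)=\mu_{h(x)}$ be the true effect, and let $g$ be the function
equal to $\att_j$ on cell $j$. Write $\|\cdot\|$ for the $L^2$ norm on
$[0,1]^d$ under Lebesgue measure. Put $M=\max_c|\mu_c|$ and
$C=2\sigma^2+4M^2$. To handle averages over a random number of subjects,
note that if $N\sim\mathrm{Bin}(m,p)$, then
\begin{equation}\label{eq:binom}
\E\frac1{N+1}=\int_0^1\E[t^N]\,dt=\int_0^1(1-p+pt)^m\,dt\le\frac1{(m+1)p}.
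\end{equation}

\begin{lemma}\label{lem:mse}
$\E\|g-f\|^2=O(\varepsilon^\rho)$.
\end{lemma}

\begin{proof}
Fix a point $x$, and let $N$ be the number of subjects in its cell.
Condition on $\bx$. If $N\ge1$, then $g(x)$ has variance at most
$\sigma^2/N\le2\sigma^2/(N+1)$. Its bias as an estimate of $f(x)$ is zero
in a pure cell and at most $2M$ otherwise. If $N=0$, then
$|g(x)-f(x)|\le M$. In every case,
\[
\E\big[(g(x)-f(x))^2\mid\bx\big]\le
\frac{C}{N+1}+C\,\ind[\text{the cell of $x$ is impure}].
\]
Here $N\sim\mathrm{Bin}(n,p)$ with
$p\ge\delta\varepsilon^d\ge\delta/\sqrt n$. Take expectations using
\eqref{eq:binom} and integrate over $x$ using {\bf A6}, to get
$\E\|g-f\|^2\le C/(\delta\sqrt n)+C\alpha\varepsilon^\rho$. Finally,
$1/\sqrt n\le\varepsilon^d\le\varepsilon^\rho$.
\end{proof}

The analysis of the merge is deterministic. Let $w=\min_c\vol(X_c)$, which
is positive by {\bf A1} and {\bf A3}, and let $r=2\sqrt{\tau/w}$.

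\begin{lemma}\label{lem:merge}
If $\|g-f\|^2\le\tau$ and $r<\kappa/2$, then Step 3 gives $\hat\ell=\ell$
and $|\theta_c-\mu_c|\le r$ for all $c$.
\end{lemma}

\begin{proof}
Every cell has volume $1/K$, so the objective in Step 3 equals
$\|\dist(g,\Theta)\|^2$. For $\Theta=\{\mu_0,\ldots,\mu_{\ell-1}\}$ this
is at most $\|g-f\|^2\le\tau$, so $\hat\ell\le\ell$. Since $f=\mu_c$ on
$X_c$, the triangle inequality gives, for every $c$,
\[
\sqrt w\,\dist(\mu_c,\hat\Theta)\le\|\dist(f,\hat\Theta)\|
\le\|f-g\|+\|\dist(g,\hat\Theta)\|\le2\sqrt\tau .
\]
Each of the $\ell$ disjoint intervals $[\mu_c-r,\mu_c+r]$ therefore
contains a center. There are at most $\ell$ centers, so there are exactly
$\ell$, one in each interval, in order.
\end{proof}

Call a list of centers \emph{consistent} if
$\Prob[\hat\ell=\ell\text{ and }\max_c|\theta_c-\mu_c|<t]\to1$ for every
$t>0$. The last lemma shows that a round preserves this property. The
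centers may depend on the data in any way.

\begin{lemma}\label{lem:round}
Run a round with consistent centers and any of the windows of
Section~\ref{sec:algorithm}. Then the fraction of subjects with
$\hat c_i\ne c_i$ tends to $0$ in probability, and the $\hat\mu_c$ are
consistent.
\end{lemma}

\begin{proof}
\emph{Windows.} Call $W_i$ \emph{mixed} if it contains a subject whose
level is not $c_i$. By {\bf A6}, almost every $x$ is interior to a pure
cell of some net, so $h$ is constant on a ball $B$ around $x$. Condition
on $x_i=x$. A cell or cube window lies in $B$ for all large $n$. A
nearest-neighbor window lies in $B$ once $B$ holds more than
$\lceil\sqrt n\,\rceil$ subjects, which has probability tending to $1$ by
the law of large numbers. By dominated convergence,
$\Prob[W_i\text{ is mixed}]\to0$.

Also $\E[1/|W_i|]=O(1/\sqrt n)$. This is immediate for nearest neighbors.
For a cell or cube it follows from \eqref{eq:binom}, because given $x_i$
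we have $|W_i|-1\sim\mathrm{Bin}(n-1,p)$ with
$p\ge2^{-d}\delta/\sqrt n$. (The factor $2^{-d}$ allows for cubes that
extend outside $[0,1]^d$.)

\emph{Labels.} Let $G$ be the event that $\hat\ell=\ell$ and
$\max_c|\theta_c-\mu_c|<\kappa/4$. If $G$ holds and
$|\att(W_i)-\mu_{c_i}|<\kappa/4$, then $\theta_{c_i}$ is the only center
within $\kappa/2$ of $\att(W_i)$, so $\hat c_i=c_i$. Given $\bx$, the
average over an unmixed window has mean $\mu_{c_i}$. Chebyshev's
inequality and \eqref{eq:var} thus give
\[
\Prob[\hat c_i\ne c_i]\ \le\
q_n:=\Prob[G\text{ fails}]+\Prob[W_i\text{ is mixed}]
+\frac{16\sigma^2}{\kappa^2}\,\E\frac1{|W_i|}\ \longrightarrow\ 0 .
\]
The features are i.i.d., so $q_n$ does not depend on $i$. The mislabeled
fraction has expectation at most $q_n$, and hence tends to $0$ in
probability.

\emph{Effects.} Fix $c$, and put $\hat n_c=|\{i:\hat c_i=c\}|$ and
$e_i=\ite_i-\mu_c$, so that $\E[e_i^2]\le C$. The sets
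$\{i:\hat c_i=c\}$ and $\{i:c_i=c\}$ differ only in mislabeled subjects.
Therefore
\[
\E\bigg|\frac1n\sum_{i:\,\hat c_i=c}e_i\bigg|
\le\E\bigg|\frac1n\sum_{i:\,c_i=c}e_i\bigg|
+\frac1n\sum_{i=1}^n\E\big[|e_i|\,\ind[\hat c_i\ne c_i]\big]
\le\frac{\sigma}{\sqrt n}+\sqrt{Cq_n}\ \longrightarrow\ 0,
\]
by {\bf A4} and \eqref{eq:var} for the first term, and Cauchy--Schwarz for
the second. When $\hat\ell=\ell$, the normalized sum on the left equals
$(\hat n_c/n)(\hat\mu_c-\mu_c)$. Since the mislabeled fraction vanishes,
the law of large numbers gives $\hat n_c/n\to\beta_c>0$ in probability.
Hence the $\hat\mu_c$ are consistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mse} and Markov's inequality,
$\Prob[\|g-f\|^2>\tau]=O(\varepsilon^\rho/\tau)\to0$. Since $r\to0$,
Lemma~\ref{lem:merge} shows that the centers of Step 3 are consistent,
which includes part~(1). Apply Lemma~\ref{lem:round} to Step 4 and then to
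each round of Step 5. After each of these rounds, the mislabeled fraction
and $\max_c|\hat\mu_c-\mu_c|$ are both below any fixed $t>0$ with
probability $1-o(1)$. Letting $t$ tend to $0$ slowly enough with $n$ gives
parts (2) and (3).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

PCM judges a clustering by its average squared error, so the cluster
averages need only be accurate in mean square. Besides shortening the
proof, this allows heavy-tailed outcomes and saves a logarithm. The
logarithm matters when $d=\rho=1$. In that case the bound on $\err(\ell)$
in \cite[Lemma 3.4]{pcm} exceeds $4\log n/(\gamma\delta\sqrt n)$, so it
can fall below $\tau=\log n/\sqrt n$ only if $\gamma\delta>4$. The proof
above needs no such condition.

The intermediate lemmas of \cite{pcm} also state quantitative bounds that
are not part of Theorem~\ref{thm:main}, and we have not tried to match
them. With the original threshold, our argument gives
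$\Prob[\hat\ell\ne\ell]=O(1/\log n)$.

\appendix
\section*{Appendix}
\section{Why the Threshold Must Allow for $\rho$}

This example plays no part in the proof. It shows that the threshold
$\log n/n^{1/(2d)}$, meant for $\rho=1$, can fail when $\rho<1$.

Take $d=1$ and uniform features. Let $h=k\bmod2$ on
$I_k=(\frac1{k+1},\frac1k]$ for $k\ge1$, let $h(0)=0$, and let
$\ite_i=h(x_i)$. Then $\ell=2$ and {\bf A1--A5} hold. An impure cell meets
$[0,\sqrt\varepsilon]$ or contains a point $1/k>\sqrt\varepsilon$. There
are at most $3/\sqrt\varepsilon$ such cells, so {\bf A6} holds with
$\rho=1/2$.

Consider a cell inside $[0,\sqrt\varepsilon/4]$. Every $I_k$ that meets it
has length at most $2/(k+1)^2\le\varepsilon/8$. The lengths occupied by
the two levels in this cell differ by at most $3\varepsilon/8$, because
the whole intervals contribute an alternating sum of decreasing terms and
at most two intervals are cut. The share of level $1$ therefore lies in
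$[\frac5{16},\frac{11}{16}]$. By Chebyshev's inequality and
\eqref{eq:binom}, the cell's $\att_j$ falls outside $[\frac14,\frac34]$
with probability $O(n^{-1/2})$. The number of these cells is of order
$n^{1/4}$, so with probability $1-o(1)$ this happens for none of them.

Also, with probability at least $1-\sqrt n\,e^{-\sqrt n}$ no cell is
empty, and then cells inside $I_1$ have $\att_j=1$ and cells inside $I_2$
have $\att_j=0$. So with probability $1-o(1)$, each of the sets $\{0\}$,
$[\frac14,\frac34]$ and $\{1\}$ contains $\Omega(n^{1/4})$ of the
$K\le\sqrt n$ values $\att_j$. For any two centers, one of these three
sets is at distance at least $1/8$ from both. Hence
$\err(2)=\Omega(n^{-1/4})$, which exceeds $\log n/\sqrt n$ for large $n$.
With that threshold, PCM returns $\hat\ell\ge3$ with probability $1-o(1)$.

\end{document}
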